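# Robust Pure Exploration in Linear Bandits with Few or No Spare Pulls

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much misspecification a learner can tolerate in a $d$-dimensional linear bandit with a budget of $T=d+k$ pulls. Suppose that rewards are noiseless and within $\gamma$ of a linear function, that $d\le T\le d^2$, and that the learner may fail with probability $\delta\le1/2$. We show that, in the worst case over arm sets, the simple regret is at least of order
$$\gamma\sqrt{\frac{d}{\delta+(k+1)/T}}.$$
This bound is tight up to a constant when $\delta\le(k+1)/T$. It is tight up to a factor $O(\log d)$ when $k\ge\log_2(1/\delta)$ or $\delta$ is a positive constant.

In particular, for constant $\delta>0$, **exactly $d$ pulls** give regret $O(\gamma\sqrt d\log d)$ on every finite arm set, without knowledge of $\gamma$. Noise of variance $\sigma^2$ only replaces $\gamma$ by $\sqrt{\gamma^2+\sigma^2}$ in this guarantee. With the same budget, deterministic learners have worst-case regret $\Omega(\gamma d)$, and even randomized learners cannot estimate all rewards to accuracy $o(\gamma d)$.

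## 1. Introduction

A linear model lets a learner recommend an arm that it has never pulled. The price is that errors in the model are amplified by extrapolation. Alieva et al. (2021) give a fixed-budget algorithm for $n$ arms in $\mathbb R^d$ that needs no knowledge of the misspecification $\gamma$ or of the noise level. Their analysis asks for a budget $T\ge45d\log_2n$ and for gaps above a rank-dependent threshold, which can be as large as $(2+\sqrt{14d})\gamma$. We ask how far these two requirements can be lowered.

Determining the parameter takes $d$ pulls even when the model is exact. Near that budget, least squares is close to interpolation, and its worst-case error grows from order $\gamma\sqrt d$ to order $\gamma d$. One might therefore expect robustness to require many spare pulls. We show that this is true for deterministic learners and for estimating every reward, but false for finding a good arm with a randomized learner. Up to logarithms, *a failure probability of $\delta$ is worth $\delta d$ spare pulls*.

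Our contributions are the following.

- **The trade-off.** For noiseless rewards, $d\le T\le d^2$ and $\delta\le1/2$, we prove the lower bound in the abstract for all adaptive randomized algorithms. We match it up to $O(\log d)$ for every such $\delta$ once $k\ge\log_2d$ (Theorem 1).
- **An algorithm with no spare pulls.** For constant $\delta>0$, it attains regret $O(\sqrt{d(\gamma^2+\sigma^2)}\log d)$ from $d$ pulls (Theorem 2). In contrast, estimating all rewards costs error at least $\gamma d/(k+1)$ with constant probability (Theorem 9).
- **Leading constants.** Without noise, the optimal amplification is $(1+o(1))\sqrt d$ for $d\ll T\ll d^{3/2}$. In that range the worst-case threshold above can be lowered by a factor $\sqrt{14}$ and no further. For $1\ll k\ll d$ and $\delta\ll k/d$, the optimal amplification is $(1+o(1))d/\sqrt k$.
- **The price of not knowing $\gamma$.** For expected regret with $d$ noiseless pulls, the amplification is $O(\sqrt d\log d)$ if $\gamma$ is known, and at least $d$ if it is not. About $\log_4d$ spare pulls restore $O(\sqrt d\log d)$ (Theorem 10).

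### 1.1. Related Work

**Misspecified bandits.** Du et al. (2020) showed that nearly orthogonal features can hide a good arm. Building on this, Lattimore et al. (2020) proved an amplification lower bound of order $\sqrt{d/\log T}$. They also obtained $2(1+\sqrt{2d})$ from $4d\log\log d+16$ noiseless pulls. Our Lemma 7 is the same hidden-arm argument.

Later work treats fixed budgets in well-specified models (Yang & Tan, 2022), model selection (Zhu et al., 2022), fixed confidence (Réda et al., 2021) and kernels (Maran & Szepesvári, 2026). We know of no earlier guarantee of order $\gamma\sqrt d\operatorname{polylog}d$ for general arm sets at budget $d$.

**Uniform recovery.** Krieg et al. (2024) estimate all values of a function to within $O(\gamma\sqrt d)$ from $2d$ samples. They note that a sampling projection using $d$ samples loses a factor of order $d$. See Neumayer & Ullrich (2026) for recent sharp bounds based on oversampled $D$-optimal designs. Neumayer et al. (2026) use mutually unbiased bases to obtain a $\sqrt d$ lower bound under constant oversampling.

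The deterministic upper bound of order $\sqrt{dT/(k+1)}$ follows from a standard determinant argument, and we do not claim it as new. Our randomized guarantee cannot be obtained through uniform recovery, by Theorem 9.

**Volume sampling.** We use the reverse iterative sampler of Dereziński & Warmuth (2018); see also Avron & Boutsidis (2013). That work and Chkifa & Dolbeault (2024) control *average* squared error from about $d$ samples. Converting such a bound to the worst arm costs another factor $\sqrt d$, which gives $\gamma d$ again. We avoid this loss by using the entire sequence of intermediate designs to decide which arms may be recommended.

**Incoherent vectors.** Our hard arm sets use the constructions of Wocjan & Beth (2005) and DeVore (2007). The idea of building $d+k$ nearly orthogonal vectors from a configuration in $\mathbb R^k$ appears in Bukh & Cox (2020).

## 2. Problem Statement and Main Result

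The learner is given a finite set $\mathcal X$ of arms, identified with feature vectors that span $\mathbb R^d$. Arm $x$ has mean reward $y(x)$, fixed before the learner draws any random bits. The instance is *$\gamma$-misspecified* if some $\theta\in\mathbb R^d$ satisfies
$$|y(x)-\langle\theta,x\rangle|\le\gamma\qquad\text{for all }x\in\mathcal X.$$
We assume no bound on $\theta$, on the rewards or on $|\mathcal X|$.

Each pull returns the mean plus fresh, independent, mean-zero noise of variance at most $\sigma^2$. We write $\tau^2=\gamma^2+\sigma^2$. After at most $T$ pulls the learner recommends an arm $\hat x$. Its simple regret is $\mathrm{Reg}=y(x^*)-y(\hat x)$, where $x^*$ is a fixed best arm.

The *minimax amplification* $\Gamma(d,T,\delta)$ is the infimum of all $K$ with the following property. For every arm set and every $\gamma>0$, some algorithm satisfies $\mathbb P[\mathrm{Reg}>K\gamma]\le\delta$ on all noiseless $\gamma$-misspecified instances. This definition lets the algorithm know $\gamma$, although our upper bounds on $\Gamma$ do not use that knowledge.

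**Theorem 1.** *There are universal constants $c,C>0$ such that the following holds. Let $d\le T\le d^2$, $k=T-d$, $0\le\delta\le1/2$, and*
$$W=\sqrt{\frac d{\delta+(k+1)/T}}.$$

*(a) $\Gamma(d,T,\delta)\ge cW$.*

*(b) If $\delta\le(k+1)/T$, then $\Gamma(d,T,\delta)\le CW$.*

*(c) If $\delta>(k+1)/T$, then*
$$\Gamma(d,T,\delta)\le CW\log(2d)\cdot\delta^{-1/(2\max\{k,1\})}.$$
*The last factor is at most $\sqrt2$ when $k\ge\log_2(1/\delta)$, and in particular when $k\ge\log_2d$.*

*(d) As $d\to\infty$,*
$$\Gamma(d,T,\delta)=\begin{cases}(1+o(1))\,d/\sqrt k&\text{if }k\to\infty,\ k=o(d),\ \delta=o(k/d),\\ (1+o(1))\sqrt d&\text{if }T/d\to\infty,\ T=o(d^{3/2}).\end{cases}$$

The theorem also describes exact identification. The upper bounds return the best arm whenever the smallest gap exceeds them. In the lower bound instances, all suboptimal arms have the same gap. We assemble the proof in Appendix C from the results of Sections 3–5.

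## 3. Exploration Without Spare Pulls

A *design* $U$ is a list of arms $(z_i)_{i\in U}$ that spans $\mathbb R^d$, with repetitions allowed. Write
$$V_U=\sum_{i\in U}z_iz_i^\top,\qquad v_U(x)=x^\top V_U^{-1}x,\qquad \nu_U=|U|-d+1.$$
The subroutine `MaxVol`$(N)$ of Section 4 returns a design of size $N$ with $v_U(x)\le d/\nu_U$ for all $x\in\mathcal X$.

Our algorithm starts from a design that it cannot afford and deletes entries at random before pulling anything. The deletions make some arms unreliable. We screen those arms out with a score $B$ that charges more for variance acquired early in the deletion process.

> **Algorithm 1: `ThinAndScreen`**
>
> **Input:** design size $N\ge d$; thresholds $\beta_1,\dots,\beta_q$.
>
> 1. Let $J\ge0$ be the least integer with $2^J(N-d+1)\ge d$. Set $\nu_j=2^{J-j}(N-d+1)$ for $0\le j\le J$.
> 2. Set $U\leftarrow$ `MaxVol`$(\nu_0+d-1)$.
> 3. While $|U|>N$, delete one entry, choosing $i$ with probability $(1-v_U(z_i))/(|U|-d)$. Let $U_j$ be the design at the moment when $\nu_U=\nu_j$.
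> 4. Define $B(x)=\sum_{j=0}^J\nu_j\,v_{U_j}(x)$.
> 5. Pull each entry of $U_J$ once and compute the least squares estimate $\hat\theta$.
> 6. For each $\ell$, let $a_\ell$ maximize $\langle\hat\theta,x\rangle$ over arms with $B(x)\le\beta_\ell$. Take any arm if none qualifies.
> 7. If $q=1$, return $a_1$. Otherwise pull each $a_\ell$ once and return the one with the largest observed reward.

The algorithm makes $N$ pulls if $q=1$, and $N+q$ pulls otherwise. We write $L=J+1$, so that $L\le1+\lceil\log_2d\rceil$.

**Theorem 2.** *Let $N\ge d$, $1\le q\le d$ and $\delta\in(0,1)$. Run `ThinAndScreen` with $\beta_\ell=2Ld\,\delta^{-\ell/q}$. With probability at least $1-\delta$,*
$$\mathrm{Reg}\le16\,L\,\tau\sqrt d\;\delta^{-\frac12-\frac1{2q}}.$$

The thresholds depend on neither $\gamma$ nor $\sigma$. Taking $N=d$ and $q=1$ gives a non-adaptive algorithm with exactly $d$ pulls.

For the analysis, draw a reward $w_i$ for every entry of $U_0$ in advance, independently of the deletions. The algorithm sees only those in $U_J$. For a design $U\subseteq U_0$, let $\theta_U$ be the least squares fit to $(w_i)_{i\in U}$, and let $R_U$ be its residual sum of squares.

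Deleting an entry raises variances and lowers the residual. The next lemma says that the two effects balance. Its first claim is due to Dereziński & Warmuth (2018).

**Lemma 3.** *Fix $w$ and $x\in\mathbb R^d$. Along the deletion process, the three quantities $\nu_Uv_U(x)$, $R_U/\nu_U$ and $R_Uv_U(x)$ are nonnegative supermartingales.*

We use it to split the error into two factors. One is unobserved but common to all arms. The other is the score $B$, which the learner can compute.

**Lemma 4.** *There is a random variable $A\ge0$ such that, simultaneously for all $x\in\mathbb R^d$,*
$$|\langle\hat\theta-\theta,x\rangle|\le\sqrt{A\,B(x)}.\tag{1}$$
*Moreover, for each fixed $x\in\mathcal X$,*
$$\mathbb E[A]\le4L\tau^2,\qquad\mathbb E[B(x)]\le Ld,\qquad\mathbb E[A\,B(x)]\le4L^2\tau^2d,$$
*and $B_{\max}=\max_{x\in\mathcal X}B(x)$ satisfies $\mathbb E[A\,B_{\max}]\le4L^2\tau^2d^2$.*

Both lemmas are proved in Appendix A. Only one fixed arm, $x^*$, has to pass the screen, so we never take a union bound over arms.

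*Proof of Theorem 2.* Let $S$ be the largest absolute noise value in step 7, with $S=0$ if $q=1$. Then $\mathbb E[S^2]\le q\sigma^2$.

If $B(x^*)\le\beta_\ell$, then $\langle\hat\theta,a_\ell\rangle\ge\langle\hat\theta,x^*\rangle$, and both arms have score at most $\beta_\ell$. Applying (1) to each gives $y(x^*)-y(a_\ell)\le2\gamma+2\sqrt{A\beta_\ell}$. Step 7 loses at most $2S$ more. Hence
$$B(x^*)\le\beta_\ell\quad\Longrightarrow\quad\mathrm{Reg}\le2\gamma+2\sqrt{A\beta_\ell}+2S.\tag{2}$$

By Markov's inequality, $B(x^*)\le\beta_q=2Ld/\delta$ with probability at least $1-\delta/2$. On this event, the least threshold that is at least $B(x^*)$ is at most $\delta^{-1/q}(B(x^*)+2Ld)$. The regret is then at most
$$Y=2\gamma+2\delta^{-1/(2q)}\sqrt{A\,(B(x^*)+2Ld)}+2S.$$
Lemma 4 gives $\mathbb E[A(B(x^*)+2Ld)]\le12L^2\tau^2d$. By Minkowski's inequality and $q\le d$,
$$\sqrt{\mathbb E[Y^2]}\le(4+2\sqrt{12})\,L\tau\sqrt d\,\delta^{-1/(2q)}\le11\,L\tau\sqrt d\,\delta^{-1/(2q)}.$$
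With probability at least $1-\delta/2$ we have $Y^2\le(2/\delta)\,\mathbb E[Y^2]$. Since $11\sqrt2<16$, the theorem follows. ∎

## 4. Deterministic Designs

Let `MaxVol`$(N)$ return a design of size $N\ge d$ that maximizes $\det V_U$. The following bound is standard (de Hoog & Mattheij, 2007; Madan et al., 2019). Its proof uses only optimality under single swaps.

**Lemma 5.** *The design $U=$ `MaxVol`$(N)$ satisfies $v_U(x)\le d/(N-d+1)$ for all $x\in\mathcal X$.*

*Proof.* Append $x$ to $U$ and put $V'=V_U+xx^\top$, so that $\det V'=(1+v_U(x))\det V_U$. Deleting any entry $z$ from the longer list leaves $N$ arms. Therefore
$$(1-z^\top V'^{-1}z)\det V'\le\det V_U.$$
Summing over the $N+1$ entries gives $(N+1-d)(1+v_U(x))\le N+1$, which rearranges to the claim. ∎

Recommending the least squares maximizer pays for the estimation error twice, once at $x^*$ and once at the recommendation. A few extra pulls remove the second payment.

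> **Algorithm 2: `Refine`**
>
> **Input:** design size $N\ge d$; number of candidates $q\ge1$.
>
> 1. Pull each entry of $U=$ `MaxVol`$(N)$ once. Let $\theta_1$ be the least squares estimate, and set $v=d/(N-d+1)$.
> 2. For $t=1,\dots,q$, pull $a_t\in\arg\max_{x\in\mathcal X}\langle\theta_t,x\rangle$, observe $w_t$, and set
> $$\theta_{t+1}=\theta_t-v^{-1}(\langle\theta_t,a_t\rangle-w_t)V_U^{-1}a_t.$$
> 3. Return the $a_t$ with the largest $w_t$. If $q=1$, the pull of $a_1$ is unnecessary and is skipped.

**Theorem 6.** *`Refine` satisfies*
$$\mathbb E[\mathrm{Reg}]\le2\gamma+2\sigma\sqrt q+\Big(1+\frac1{\sqrt q}\Big)\sqrt{(vN+q)\gamma^2+(vd+q)\sigma^2}.$$
*When $\sigma=0$, the run is deterministic and the bound holds surely.*

The proof, in Appendix B, uses the energy inequality for the least mean squares update (Hassibi et al., 1996).

## 5. Lower Bounds

We identify reward functions on $n$ arms with vectors in $\mathbb R^n$. If $n\ge d$, any subspace $F\subseteq\mathbb R^n$ of dimension at most $d$ gives an arm set. Enlarge $F$ to dimension $d$ and take the rows of an $n\times d$ basis matrix as the arms. Every vector of $F$ is then an exactly linear reward function.

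Let $\Lambda(d,n)$ be the supremum of all $\lambda$ for which some such $F$ lies within $\ell_\infty$-distance $1$ of each of $\lambda e_1,\dots,\lambda e_n$. Clearly $\Lambda(d,n)\ge1$.

**Lemma 7.** *If $T\ge d$ and $n>(T+1)/(1-\delta)$, then $\Gamma(d,T,\delta)\ge\Lambda(d,n)$.*

*Proof.* Take an arm set on which every $\lambda e_j$ is $1$-misspecified. Run any algorithm with all rewards equal to zero. It pulls or recommends at most $T+1$ arms. So some arm $j$ is neither pulled nor recommended with probability at least $1-(T+1)/n>\delta$. For those random bits, the run on $\lambda e_j$ is identical and has regret $\lambda$. ∎

We need one construction for many arms and another for slightly more than $d$ arms. Both are proved in Appendix C.

**Lemma 8.** *Let $n>d$. Let $h$ be the order of a Hadamard matrix, let $p\ge h$ be a prime power, and put $r=hp$.*

*(i) If $r\le d$ and $n\le hp^{\ell+1}$ for an integer $\ell\ge1$, then $\Lambda(d,n)\ge h/\ell$.*

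*(ii) If $n-d\le r\le n$ and $t=\lfloor n/r\rfloor$, then $\Lambda(d,n)\ge h\,(t-\lceil t/p\rceil)$.*

Randomization helps Algorithm 1 because the unreliable arms are unlikely to include $x^*$. It cannot make every arm reliable.

**Theorem 9.** *For every $d\ge1$ and $k\ge0$ there is an arm set with the following property. For any adaptive randomized algorithm that makes at most $d+k$ pulls and outputs an estimate $\hat y$, some noiseless $1$-misspecified instance satisfies*
$$\mathbb P\Big[\|\hat y-y\|_\infty\ge\frac d{k+1}\Big]\ge\frac13.$$

The proof is in Appendix D. Thus, with $O(\log d)$ spare pulls, estimation amplifies misspecification by $\Omega(d/\log d)$. Optimization with constant failure probability amplifies it by only $O(\sqrt d\log d)$.

## 6. Expected Regret and Unknown Misspecification

Theorem 2 needs $\delta$ but not $\gamma$. For expected regret at budget $d$, knowledge of $\gamma$ makes a polynomial difference.

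**Theorem 10.** *Let $L=1+\lceil\log_2d\rceil$.*

*(a) If $\tau>0$ is known, then $d$ pulls suffice for $\mathbb E[\mathrm{Reg}]\le6L\tau\sqrt d$.*

*(b) There is a set of $d+1$ arms with the following property. Suppose that a single algorithm makes at most $d$ pulls and satisfies $\mathbb E[\mathrm{Reg}]\le K\gamma$ for every $\gamma\ge0$ and every noiseless $\gamma$-misspecified instance. Then $K\ge d$.*

*(c) With $d+1+\lceil\log_4d\rceil$ pulls, an algorithm that knows only $\mathcal X$ achieves*
$$\sqrt{\mathbb E[\mathrm{Reg}^2]}\le13L\tau\sqrt d.$$
*Hence, for every $\delta\in(0,1)$, its regret is at most $13L\tau\sqrt{d/\delta}$ with probability at least $1-\delta$.*

The proof is in Appendix E. Part (b) is tight up to a constant, by Theorem 6 with $N=d$ and $q=1$.

## 7. Conclusion

For constant failure probability, robustness at the scale $\gamma\sqrt d$ survives down to a budget of exactly $d$, up to one logarithm. Near that budget, the failure probability and the fraction of spare pulls play the same role.

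Two gaps remain in Theorem 1(c). We do not know whether the factor $\log(2d)$ is needed. For $k<\log_2(1/\delta)$, the powers of $\delta$ in our upper and lower bounds also differ.

Our lower bounds concern misspecification only. Our upper bounds do not exploit a small number of arms or a spread of gaps to reduce the effect of noise. They therefore do not replace the exponential error bounds of Alieva et al. (2021) at larger budgets.

## References

Alieva, A., Cutkosky, A., and Das, A. Robust pure exploration in linear bandits with limited budget. *ICML*, 2021.

Avron, H. and Boutsidis, C. Faster subset selection for matrices and applications. *SIAM J. Matrix Anal. Appl.*, 2013.

Bukh, B. and Cox, C. Nearly orthogonal vectors and small antipodal spherical codes. *Israel J. Math.*, 2020.

Chkifa, A. and Dolbeault, M. Randomized least-squares with minimal oversampling and interpolation in general spaces. *SIAM J. Numer. Anal.*, 2024.

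de Hoog, F. and Mattheij, R. Subset selection for matrices. *Linear Algebra Appl.*, 2007.

Dereziński, M. and Warmuth, M. Reverse iterative volume sampling for linear regression. *JMLR*, 2018.

DeVore, R. Deterministic constructions of compressed sensing matrices. *J. Complexity*, 2007.

Du, S., Kakade, S., Wang, R., and Yang, L. Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*, 2020.

Hassibi, B., Sayed, A., and Kailath, T. $H^\infty$ optimality of the LMS algorithm. *IEEE Trans. Signal Process.*, 1996.

Jin, Y., Yang, Z., and Wang, Z. Is pessimism provably efficient for offline RL? *ICML*, 2021.

Krieg, D., Pozharska, K., Ullrich, M., and Ullrich, T. Sampling projections in the uniform norm. arXiv:2401.02220, 2024.

Lattimore, T., Szepesvári, C., and Weisz, G. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.

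Madan, V., Singh, M., Tantipongpipat, U., and Xie, W. Combinatorial algorithms for optimal design. *COLT*, 2019.

Maran, D. and Szepesvári, C. Sharper guarantees for misspecified kernelized bandit optimization. arXiv:2605.05967, 2026.

Neumayer, S., Pozharska, K., and Ullrich, T. Greedy sampling designs via reduced basis methods: optimal recovery in the uniform norm. arXiv:2609.01578, 2026.

Neumayer, S. and Ullrich, T. A sharp bound for sampling widths in the uniform norm: kernel $D$-optimal designs and oversampling. arXiv:2609.15556, 2026.

Réda, C., Tirinzoni, A., and Degenne, R. Dealing with misspecification in fixed-confidence linear top-m identification. *NeurIPS*, 2021.

Wocjan, P. and Beth, T. New construction of mutually unbiased bases in square dimensions. *Quantum Inf. Comput.*, 2005.

Yang, J. and Tan, V. Minimax optimal fixed-budget best arm identification in linear bandits. *NeurIPS*, 2022.

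Zhu, Y., Katz-Samuels, J., and Nowak, R. Near instance optimal model selection for pure exploration linear bandits. *AISTATS*, 2022.

## A. Missing Proofs from Section 3

*Proof of Lemma 3.* Let $U$ be the current design and $m=|U|-d\ge1$. Abbreviate $R=R_U$ and $v=v_U(x)$. Let $Z$ be the matrix with rows $z_i$, and let $Q=I-ZV_U^{-1}Z^\top$, an orthogonal projection of rank $m$. Put
$$g_i=Q_{ii}=1-v_U(z_i),\qquad r=Qw,\qquad c_i=x^\top V_U^{-1}z_i.$$
Then $g_i\ge0$, $\sum_ig_i=m$, $\sum_ir_i^2=R$ and $\sum_ic_i^2=v$. In particular, step 3 uses a probability distribution. If $g_i=0$, then $Qe_i=0$ and so $r_i=0$.

If $g_i>0$, then $U\setminus i$ still spans $\mathbb R^d$, because $\det V_{U\setminus i}=g_i\det V_U$. In this case
$$v_{U\setminus i}(x)=v+\frac{c_i^2}{g_i},\qquad R_{U\setminus i}=R-\frac{r_i^2}{g_i}.$$
The first identity is the Sherman–Morrison formula. For the second, deleting observation $i$ has the same effect on the residual sum of squares as adding $e_i$ to the column space of $Z$. This removes from $r$ its component along $Qe_i$, and we have $\langle r,Qe_i\rangle=r_i$ and $\|Qe_i\|^2=g_i$.

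Let $v'$ and $R'$ be the values after deleting entry $i$ with probability $g_i/m$. Then
$$\mathbb E[v']\le\Big(1+\frac1m\Big)v,\qquad\mathbb E[R']=\Big(1-\frac1m\Big)R.$$
The deletion changes $\nu_U$ from $m+1$ to $m$. The first two claims follow, using $(m-1)/m^2\le1/(m+1)$ for the second.

Finally, $(R'-R)(v'-v)\le0$ always. Therefore
$$\mathbb E[R'v']\le Rv+R\,\mathbb E[v'-v]+v\,\mathbb E[R'-R]\le Rv+\frac{Rv}m-\frac{Rv}m=Rv.\qquad∎$$

*Proof of Lemma 4.* Write $\theta_j,V_j,v_j,R_j$ for the quantities attached to $U_j$, so that $\hat\theta=\theta_J$. Set
$$\theta_{-1}=\theta,\qquad R_{-1}=\sum_{i\in U_0}(w_i-\langle\theta,z_i\rangle)^2\ge R_0.$$
For $0\le j\le J$, the normal equations give
$$\theta_j-\theta_{j-1}=V_j^{-1}\sum_{i\in U_j}z_i\,(w_i-\langle\theta_{j-1},z_i\rangle).$$
The designs are nested, so the squares of the residuals on the right sum to at most $R_{j-1}$. By Cauchy–Schwarz,
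$$|\langle\theta_j-\theta_{j-1},x\rangle|\le\sqrt{v_j(x)R_{j-1}}=\sqrt{\nu_jv_j(x)}\,\sqrt{R_{j-1}/\nu_j}.$$
Summing over $j$ and applying Cauchy–Schwarz again proves (1), with
$$A=\sum_{j=0}^J\frac{R_{j-1}}{\nu_j}.$$

For the moments, fix $x\in\mathbb R^d$. Put $\alpha_j=R_j/\nu_j$, $b_j=\nu_jv_j(x)$ and $\bar\alpha=R_{-1}/\nu_0\ge\alpha_0$. Since $\nu_{j-1}=2\nu_j$,
$$A=\bar\alpha+2\sum_{j=0}^{J-1}\alpha_j,\qquad B(x)=\sum_{j=0}^Jb_j.$$
Lemma 3 gives $\mathbb E[\alpha_j\mid w]\le\bar\alpha$ and $\mathbb E[b_j\mid w]\le b_0$.

For a mixed term $\alpha_ib_j$, let $s=\min\{i,j\}$ and condition on the process up to $U_s$. One factor is then fixed and the other is a supermartingale. Together with the third claim of Lemma 3, this gives
$$\mathbb E[\alpha_ib_j\mid w]\le\mathbb E[\alpha_sb_s\mid w]\le\alpha_0b_0\le\bar\alpha b_0.$$
Since $|U_0|=\nu_0+d-1\le2\nu_0$, we have $\mathbb E[\bar\alpha]\le2\tau^2$. Hence
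$$\mathbb E[A]\le4L\tau^2,\qquad\mathbb E[B(x)]\le L\nu_0v_0(x),\qquad\mathbb E[A\,B(x)]\le4L^2\tau^2\nu_0v_0(x).\tag{3}$$
For $x\in\mathcal X$, Lemma 5 gives $\nu_0v_0(x)\le d$. This proves the first three moment bounds.

For the last, let $f_1,\dots,f_d$ be the columns of $V_0^{1/2}$. They are deterministic and satisfy $v_0(f_i)=1$. Each arm can be written as $x=\sum_iu_if_i$ with $\|u\|^2=v_0(x)\le d/\nu_0$. Since $\sqrt B$ is a norm, the triangle inequality and Cauchy–Schwarz give
$$B_{\max}\le\frac d{\nu_0}\sum_{i=1}^dB(f_i).$$
Applying (3) to each $f_i$ yields $\mathbb E[A\,B_{\max}]\le4L^2\tau^2d^2$. ∎

## B. Missing Proofs from Section 4

*Proof of Theorem 6.* When $q=1$, we imagine that the skipped pull is made, which does not change the output. Define
$$\rho_t^2=(\theta_t-\theta)^\top V_U(\theta_t-\theta),\qquad\epsilon_t=\langle\theta_t-\theta,a_t\rangle,\qquad\xi_t=w_t-\langle\theta,a_t\rangle.$$
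Expanding the update and using $v_U(a_t)\le v$, we get
$$v\rho_{t+1}^2\le v\rho_t^2-2(\epsilon_t-\xi_t)\epsilon_t+(\epsilon_t-\xi_t)^2=v\rho_t^2+\xi_t^2-\epsilon_t^2.$$
Let $D^2=v\rho_1^2+\sum_{t=1}^q\xi_t^2$. Telescoping shows that $v\rho_t^2\le D^2$ for every $t$, and that $\sum_t\epsilon_t^2\le D^2$.

Choose $t$ with $|\epsilon_t|\le D/\sqrt q$. Since $a_t$ maximizes $\langle\theta_t,\cdot\rangle$,
$$\langle\theta,x^*-a_t\rangle\le\langle\theta-\theta_t,x^*\rangle+\epsilon_t\le\sqrt v\,\rho_t+\epsilon_t\le(1+q^{-1/2})D.$$
Thus $\mathrm{Reg}\le2\gamma+(1+q^{-1/2})D+2S$, where $S$ is the largest absolute noise value in step 2. We have $\mathbb E[S]\le\sigma\sqrt q$.

Finally, $\rho_1$ is the norm of the orthogonal projection of the $N$ initial reward errors onto a fixed $d$-dimensional subspace. Hence $\mathbb E[\rho_1^2]\le N\gamma^2+d\sigma^2$. Also $\mathbb E[\xi_t^2]\le\gamma^2+\sigma^2$. The theorem follows from $\mathbb E[D]\le\sqrt{\mathbb E[D^2]}$. ∎

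## C. Proof of Theorem 1

We first record the family of vectors behind Lemma 8.

**Lemma 11.** *Let $h$ be the order of a Hadamard matrix, $p\ge h$ a prime power, and $\ell\ge1$ an integer. There are $hp^{\ell+1}$ unit vectors in $\mathbb R^{hp}$ whose pairwise inner products have absolute value at most $\ell/h$. For $\ell=1$, they form $p$ orthonormal bases.*

*Proof.* Choose $I\subseteq\mathbb F_p$ of size $h$, and let $H$ be a Hadamard matrix with columns indexed by $I$. For each polynomial $f$ over $\mathbb F_p$ of degree at most $\ell$ and each row $a$ of $H$, define
$$u_{f,a}=h^{-1/2}\sum_{i\in I}H_{ai}\,e_{(i,f(i))}\in\mathbb R^{I\times\mathbb F_p}.$$
Vectors with the same $f$ are orthonormal. Distinct polynomials agree in at most $\ell$ points, which gives the bound on inner products. For $\ell=1$, distinct lines of the same slope are disjoint. So the $hp$ vectors of each slope form an orthonormal basis. ∎

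*Proof of Lemma 8.* (i) Take $n$ vectors $u_1,\dots,u_n$ from Lemma 11 and let $F=\{(\langle\theta,u_i\rangle)_i:\theta\in\mathbb R^r\}$. The choice $\theta=(h/\ell)u_j$ gives the value $h/\ell$ in coordinate $j$, and absolute value at most $1$ elsewhere.

(ii) List the $p$ bases of Lemma 11 one after another, repeating cyclically. Let $u_1,\dots,u_n$ be the first $n$ vectors of this list, and put
$$F=\Big\{y\in\mathbb R^n:\sum_iy_iu_i=0\Big\}.$$
Then $\dim F=n-r\le d$.

Fix $j$. The list contains $t$ complete bases, and at most $\lceil t/p\rceil$ of them are copies of the basis from which $u_j$ was taken. Let $I_j$ index the vectors of $t'=t-\lceil t/p\rceil$ of the others. Expanding $u_j$ in each of these bases gives
$$\sum_{i\in I_j}\langle u_i,u_j\rangle u_i=t'u_j.$$
Therefore $ht'e_j-\sum_{i\in I_j}h\langle u_i,u_j\rangle e_i$ belongs to $F$. Since $h|\langle u_i,u_j\rangle|\le1$ for $i\in I_j$, this vector is within distance $1$ of $ht'e_j$. ∎

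*Proof of Theorem 1.* Put $n=\lfloor(T+1)/(1-\delta)\rfloor+1$ and $m=n-d$. By Lemma 7, $\Gamma(d,T,\delta)\ge\Lambda(d,n)$.

**(a)** We have $n\le2T+3\le5d^2$ and $n\le(T+2)/(1-\delta)$. The latter gives
$$\frac mn\le1-\frac{(1-\delta)d}{T+2}\le\delta+\frac{k+2}{T+2}\le2\Big(\delta+\frac{k+1}T\Big).$$
It therefore suffices to show that $\Lambda(d,n)\ge c'\sqrt{dn/m}$ for a universal $c'>0$.

Suppose first that $m\le n/8$. Take $h=p=2^a$, where $a\ge1$ is least such that $r=4^a\ge m$. Then $r\le4m\le n/2$, and
$$t-\lceil t/p\rceil\ge\lfloor t/2\rfloor=\lfloor n/(2r)\rfloor\ge n/(4r).$$
Lemma 8(ii) yields
$$\Lambda(d,n)\ge\frac n{4\sqrt r}\ge\frac n{8\sqrt m}\ge\frac18\sqrt{\frac{dn}m}.$$

Now suppose that $m>n/8$, so that $\sqrt{dn/m}<\sqrt{8d}$. If $d<160^2$, we use $\Lambda(d,n)\ge1\ge\sqrt d/160$. Otherwise let $h=p$ be the power of two in $(\sqrt d/2,\sqrt d]$. Then $h^5>d^{5/2}/32\ge5d^2\ge n$. Lemma 8(i) with $\ell=3$ gives $\Lambda(d,n)\ge\sqrt d/6$.

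**(b)** Let $W_0=\sqrt{dT/(k+1)}\ge1$. Theorem 6 with $N=T$, $q=1$ and $\sigma=0$ gives
$$\Gamma(d,T,\delta)\le\Gamma(d,T,0)\le2+2\sqrt{W_0^2+1}\le5W_0.$$
When $\delta\le(k+1)/T$, we have $W_0\le\sqrt2\,W$.

**(c)** Here $1/2\ge\delta>(k+1)/(d+k)\ge1/d$. It follows that $k<d$, that $1/\delta<d$, and that $\sqrt{d/\delta}\le\sqrt2\,W$. Apply Theorem 2 with $N=d$, $q=\max\{k,1\}$ and $\sigma=0$. This uses at most $T$ pulls and gives the stated bound.

**(d)** For the upper bounds, apply Theorem 6 with $q=\lfloor\sqrt{\min\{k,d\}}\rfloor$ and $N=T-q$. In both regimes, $q\to\infty$, $q=o(k)$ and $q=o(d)$. Thus
$$\Gamma(d,T,\delta)\le(1+o(1))\sqrt{dT/k},$$
which is the stated value in each regime.

For the lower bounds, we use Paley's theorem: a Hadamard matrix of order $h$ exists whenever $h-1$ is a prime congruent to $3$ modulo $4$. Pair each such $h$ with the least prime $p\ge h$. By the prime number theorem in arithmetic progressions, consecutive values of $r=hp$ have ratio tending to $1$, and $h\sim p\sim\sqrt r$.

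In the first regime, $n=T+O(1+\delta T)$, so $m\sim k$ and $n\sim d$. Choose $r\ge m$ with $r\sim m$. Then $p\to\infty$ and $t\sim d/k\to\infty$. Lemma 8(ii) gives $\Lambda(d,n)\ge(1-o(1))\,d/\sqrt k$.

In the second regime, choose $r\le d$ with $r\sim d$. Eventually $n\le2T+3\le hp^2$. Lemma 8(i) with $\ell=1$ gives $\Lambda(d,n)\ge(1-o(1))\sqrt d$. ∎

## D. Proof of Theorem 9

Split $n=d+k+1$ arms into $k+1$ groups, each of size at least
$$s=\lfloor n/(k+1)\rfloor\ge d/(k+1).$$
Let $F$ consist of the vectors that sum to zero on every group, so that $\dim F=d$. Let $\mathcal Y$ be the set of integer vectors whose sum on every group is $s$ or $-s$. Subtracting group averages shows that each $y\in\mathcal Y$ is $1$-misspecified.

Put $\mathcal Y_M=\mathcal Y\cap[-M,M]^n$. This set is nonempty for $M\ge s$, and its size grows at most polynomially in $M$. Hence there is an $M\ge3s$ with $|\mathcal Y_{M-2s}|\ge\frac23|\mathcal Y_M|$.

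Fix the algorithm's random bits. For $y\in\mathcal Y$, let $j$ be the first arm that the algorithm does not pull. Define $y'$ by changing $y_j$ by $\pm2s$ so as to reverse the sign of its group's sum. The runs on $y$ and $y'$ are identical. Thus $y\mapsto y'$ splits $\mathcal Y$ into disjoint pairs, and the algorithm has error at least $s$ on one member of each pair.

Every pair that meets $\mathcal Y_{M-2s}$ lies in $\mathcal Y_M$. There are at least $|\mathcal Y_{M-2s}|/2\ge|\mathcal Y_M|/3$ such pairs. So the error is at least $s$ on at least a third of $\mathcal Y_M$, for every choice of random bits. Averaging over the bits gives a fixed $y$ on which this happens with probability at least $1/3$. ∎

## E. Proofs for Section 6

*Proof of Theorem 10.*

**(a)** Run steps 1–5 of Algorithm 1 with $N=d$. Return an arm $\hat x$ that maximizes $\langle\hat\theta,x\rangle-\lambda B(x)$, where $\lambda=\tau/\sqrt d$. This is a pessimistic rule in the sense of Jin et al. (2021). By (1) and the inequality $\sqrt{AB}\le\lambda B+A/(4\lambda)$,
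$$\begin{aligned}\langle\theta,x^*-\hat x\rangle&\le\sqrt{AB(x^*)}+\sqrt{AB(\hat x)}+\lambda B(x^*)-\lambda B(\hat x)\\&\le2\lambda B(x^*)+\frac A{2\lambda}.\end{aligned}$$
Lemma 4 now gives $\mathbb E[\mathrm{Reg}]\le2\gamma+4L\tau\sqrt d\le6L\tau\sqrt d$.

**(b)** Let $F=\{y\in\mathbb R^{d+1}:\sum_iy_i=0\}$, and fix $0<\Delta<d+1$. Define
$$y^0=-\Big(1+\frac\Delta{d+1}\Big)\mathbf 1,\qquad y^i=y^0+\Delta e_i\quad(1\le i\le d+1).$$
For $i\ge1$ we have $y^i+\mathbf 1\in F$, so $y^i$ is $1$-misspecified. We use the same random bits in all runs.

For each $j$, the vector $y^i+(d+1)e_j$ lies in $F$ and has unique best arm $j$. The guarantee at $\gamma=0$ forces the algorithm to recommend $j$ on this vector almost surely. If the run on $y^i$ does not pull $j$, the two runs coincide. At least one arm is always left unpulled. So on $y^i$, almost surely, exactly one arm is unpulled and that arm is recommended.

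Consequently, the algorithm can succeed on $y^i$ only if it does not pull $i$. In that case its run coincides with the run on $y^0$, which then also recommends $i$. Some $i$ is recommended on $y^0$ with probability at most $1/(d+1)$. For this $i$,
$$K\ge\mathbb E[\mathrm{Reg}]\ge\frac{\Delta d}{d+1}.$$
Letting $\Delta\uparrow d+1$ gives $K\ge d$.

**(c)** Run Algorithm 1 with $N=d$ and $q=1+\lceil\log_4d\rceil\le d$. After step 4, choose the thresholds $4^{-\ell}B_{\max}$ for $0\le\ell<q$. Inequality (2) holds pointwise, so it applies to these random thresholds.

Let $\beta$ be the least threshold that is at least $B(x^*)$. Then $\beta\le4B(x^*)+B_{\max}/d$, and Lemma 4 gives $\mathbb E[A\beta]\le20L^2\tau^2d$. By (2) and Minkowski's inequality,
$$\sqrt{\mathbb E[\mathrm{Reg}^2]}\le2\gamma+2\sqrt{20}\,L\tau\sqrt d+2\sigma\sqrt q\le13L\tau\sqrt d.$$
The tail bound follows from Markov's inequality. ∎
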